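# The Achievable Error Exponents of Fixed Budget Best Arm Identification in Unimodal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the error probability can decay when the best of $K$ unimodal arms must be found with $T$ samples. Ghosh et al. (2024) obtained an error exponent of order $\Delta^2$, where $\Delta$ is the smallest gap between neighboring arms, and asked for the optimal problem dependent complexity. We introduce a profile $(v_j)$ of the sorted means, with one entry per dyadic scale, and the complexity $H_U=\max_j1/v_j$. For every set of means, the best worst-case exponent over its unimodal arrangements is of order $1/H_U$. We then determine what a single policy can guarantee on all instances. Up to universal constants, a monotone, scale-invariant exponent $r$ is achievable if and only if $\sum_j\sup_\mu r(\mu)/v_j(\mu)\lesssim1$. One algorithm, *Fixed Budget Cap Search (FB-CAP)*, attains every such exponent through its choice of budget schedule. Its parameter-free version has an exponent of order at least $\max\{\Delta^2,1/(H_U\log K)\}$, and the factor $\log K$ is unavoidable. We also characterize all achievable exponents that are monotone functions of $H_U$.

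## 1 Introduction

In fixed budget best arm identification (BAI), a learner draws $T$ samples from $K$ arms and then names the arm it believes to have the largest mean. In applications such as beam alignment and pricing, the means rise to a single peak and then fall. A sample from one arm then carries information about many others.

The FB-BAUB algorithm of Ghosh et al. (2024) uses this structure. For 1-sub-Gaussian rewards, their main theorem bounds its error probability by $O(\log K\,e^{-T\Delta^2/24})$. Their lower bound has an exponent of order $1/\bar H$, where $\bar H$ involves only the neighbors of the best arm. The two can be arbitrarily far apart, because one nearly flat step far from the peak makes $\Delta$ tiny. They left the right complexity as an open problem.

We show that it is neither $\Delta^{-2}$ nor $\bar H$. Locating the peak to within about $m$ arms is governed by the mean squared height of the $m$ best arms above the next one. We call these $m$ arms a *cap*. Our contributions are as follows:

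- We define a complexity $H_U$ from the caps. For every set of means, we bound the error exponent above and below by universal multiples of $1/H_U$ (Theorems 1 and 3). The algorithm that attains this order is given the value of $H_U$.
- We characterize, up to universal constants, the exponents that one policy can achieve on all instances. The characterization covers all monotone scale-invariant guarantees and all monotone functions of $H_U$ (Theorems 2 and 4).
- We give a parameter-free policy whose guaranteed exponent exceeds that of FB-BAUB on every instance. It can exceed the earlier guarantees by a power of $K$ (Corollary 1 and Proposition 1).

All proofs are in Appendix A.

## 2 Related Work

**Unstructured Bandits:** Successive Rejects (Audibert et al., 2010) and Sequential Halving (Karnin et al., 2013) guarantee exponents of order $1/(H_2\log K)$, with $H_2$ defined in Section 3.3. Shahrampour et al. (2017) study elimination under other budget schedules.

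**Unimodal Bandits:** FB-BAUB builds on the line search of Yu & Mannor (2011). Poiani et al. (2025) treat the fixed confidence problem and show that flat instances with one spike force a cost linear in $K$. Balagopalan et al. (2026) convert fixed confidence algorithms into fixed budget ones, with error $\exp(-\Omega(T/(A\log T)))$ for a problem dependent $A$. Their unimodal application improves on FB-BAUB for some instances. Its complexity contains an additive $K$, and they bound it by $O(H_1\log H_1)$ for means in $[0,1]$. Cheshire et al. (2021) find optimal exponents for monotone and concave thresholding, using the backtracking search of Feige et al. (1994). Our second algorithm borrows that idea.

**Lower Bounds:** Bounds over permutations of a given instance go back to Audibert et al. (2010). Carpentier & Locatelli (2016) discovered the $\log K$ price of adaptation for unstructured bandits. We compare many instances with one reference vector, as do Komiyama et al. (2022) and Degenne (2023). Goldberger (2026) uses a reference with widely separated scales in the unstructured problem, and so do we. Raising a single distant arm, as in his construction, destroys unimodality. We instead rearrange a whole cap of arbitrary shape (Lemma 2).

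## 3 Problem Setup

### 3.1 Notations

Write $[n]=\{1,\dots,n\}$. There are $K\ge2$ arms, and $L=\lceil\log_2K\rceil$, so that $K\le2^L\le2(K-1)$. Arm $k$ yields independent 1-sub-Gaussian rewards with mean $\mu_k$. The $\beta$-sub-Gaussian case follows by dividing the rewards by $\beta$.

Let $\mathcal U$ be the set of mean vectors with distinct entries that increase up to an arm $k^*=k^*(\mu)$ and decrease afterwards. The sorted means are $\mu_{(1)}>\dots>\mu_{(K)}$. The differences $\mu_{(i)}-\mu_{(i+1)}$ are the *spacings*.

### 3.2 Learning setup

For each budget $T$, a policy $\pi$ makes at most $T$ adaptive pulls and outputs an arm $k_T$. Its error exponent is
$$E_\pi(\mu)=\liminf_{T\to\infty}-\frac1T\log P_\mu(k_T\ne k^*),$$
where the rewards under $P_\mu$ are Gaussian with unit variance. Our lower bounds on the error use these rewards. Our upper bounds hold for all 1-sub-Gaussian rewards.

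**Definition 1.** *A guarantee is a function $r:\mathcal U\to[0,\infty)$. It is* achievable *if a single policy satisfies $E_\pi(\mu)\ge r(\mu)$ for all $\mu\in\mathcal U$. It is* regular *if it depends only on the spacings, is nondecreasing in each of them, and satisfies $r(t\mu)=t^2r(\mu)$ for $t>0$.*

### 3.3 Problem Dependent Complexity

For $1\le m<K$ and $0\le j<L$, define
$$S_m=\sum_{i=1}^m\big(\mu_{(i)}-\mu_{(m+1)}\big)^2,\qquad v_j=\frac{S_{2^j}}{2^j},\qquad H_U=\max_{0\le j<L}\frac1{v_j}.$$
Earlier work uses $\Delta=\min_k|\mu_{k+1}-\mu_k|$ and
$$\bar H=\sum_{k:|k-k^*|=1}\frac1{(\mu_{k^*}-\mu_k)^2},\quad H_1=\sum_{k\ne k^*}\frac1{(\mu_{k^*}-\mu_k)^2},\quad H_2=\max_{k\ge2}\frac k{(\mu_{(1)}-\mu_{(k)})^2}.$$
Appendix A.1 shows that
$$\frac{\bar H}2\le\frac1{v_0}\le H_U\le\min\Big\{H_2,\frac2{\Delta^2}\Big\},\qquad \frac1{v_0}\le\bar H,\qquad v_j\ge\frac{4^j\Delta^2}{12}.\tag{1}$$
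The guarantees $1/H_1$, $1/H_2$, $1/H_U$ and $v_0$ are regular. The guarantee $\Delta^2$ is dominated by the regular guarantee $12\min_j4^{-j}v_j$.

## 4 Lower Bounds for Fixed Budget BAI of Unimodal Bandits

The first bound applies to every set of means and every budget.

**Theorem 1.** *For every $\mu\in\mathcal U$, every $T\ge1$ and every policy, some permutation $\lambda\in\mathcal U$ of $\mu$ satisfies*
$$P_\lambda\big(k_T\ne k^*(\lambda)\big)\ge\frac14\exp\Big(-\frac{2T}{H_U(\mu)}\Big).$$

*Proof.* See Appendix A.2. □

In particular, $\bar H$ is not the complexity of the problem. Let one mean equal $1$ and let the others tend to $0$. Then $H_U\to2^{L-1}\ge K/2$, while $\bar H\le2+o(1)$ for every arrangement. Hence $c/\bar H$ is achievable only if $c\le8/K$.

The second bound limits what one policy can do across different sets of means. For a guarantee $r$ and a nondecreasing function $\phi:(0,\infty)\to[0,\infty)$, let
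$$\kappa(r)=\sum_{j=0}^{L-1}\sup_{\mu\in\mathcal U}\frac{r(\mu)}{v_j(\mu)},\qquad \rho(\phi)=\sup_{A\subset\mathbb Z,\ |A|=L}\ \sum_{s\in A}\frac{\phi(4^s)}{4^s}.$$

**Theorem 2.**

*(a) If a regular guarantee $r$ is achievable, then $\kappa(r)\le80$.*

*(b) If $\phi(1/H_U)$ is achievable, then $\rho(\phi)\le22$.*

*Proof.* See Appendix A.3. □

## 5 FB-CAP Algorithm

The algorithm uses a statistic that measures the cap around an arm $k$ at scale $m=2^j$. Let
$$B_0=\{k\},\qquad B_{\pm i}=\{k\pm d:2^{i-1}\le d<2^i\}\quad(i\ge1).$$
The *inner blocks* are the nonempty sets $B_i\cap[K]$ with $|i|\le j$. The *reference blocks* are those of $B_{j+1}$ and $B_{-(j+1)}$ that lie entirely in $[K]$. Geometrically growing blocks are a classical device for monotone functions (Birgé, 1987).

For $y\in\mathbb R^K$, let $y_B$ be the average of $y$ over $B$, and let $t(y)$ be the largest average over a reference block. Define
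$$Y_{j,k}(y)=\Big(\sum_{B\text{ inner}}|B|\,\big(y_B-t(y)\big)_+^2\Big)^{1/2}.$$
If there is no reference block, set $Y_{j,k}=\infty$. In that case every arm is within distance $2m-2$ of $k$.

The subroutine **Probe**$(c,j,n)$ draws $n$ fresh samples from each arm within distance $6m-3$ of $c$ and forms the empirical means $\hat\mu$. This takes fewer than $12mn$ pulls. It maximizes $Y_{j,k}(\hat\mu)$ over the arms $k$ with $|k-c|\le4m-2$, and returns a maximizer $\hat k$ and the maximum $\hat Y$.

**ALGO 1: FB-CAP**

1. Input $T$ and weights $p_0,\dots,p_{L-1}\ge0$ with $\sum_jp_j\le1$. Set $c=1$.
2. For $j=L-1,\dots,0$, run Probe$(c,j,n_j)$ with $n_j=1+\lfloor p_jT/(24\cdot2^j)\rfloor$, and set $c=\hat k$.
3. Output $c$.

The parameter-free version uses the *default weights*
$$p_j=\frac1{2L}+\frac1{2(j+1)(j+2)}.$$
When a bound $H\ge H_U$ is available, a small $\hat Y$ signals an earlier mistake, which can then be undone.

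**ALGO 2: FB-CAP with backtracking**

1. Input $T$ and $H$. Start a stack whose root, at depth $0$, is arm $1$.
2. Repeat $3L$ times:
   - Let $c$ be the top entry, $d$ its depth, and $j=\max\{L-1-d,0\}$.
   - Run Probe$(c,j,\lfloor T/(36L2^j)\rfloor)$.
   - If $\hat Y>\sqrt{2^j/(12H)}$, push $\hat k$. Otherwise pop the top entry, unless it is the root.
3. Output the most frequent arm among the entries of depth at least $L$, or any arm if there are none.

### 5.1 Comparison between FB-BAUB and FB-CAP

1. *Sampling:* FB-BAUB examines four arms per phase, so a narrow peak can lie unseen between them. FB-CAP samples the whole current window.
2. *Decision rule:* FB-BAUB compares single arms. FB-CAP pools the evidence of the whole cap, whatever its shape.
3. *Schedule:* FB-BAUB has a geometric schedule. FB-CAP accepts any schedule, and Theorem 4 shows that this freedom suffices for every regular guarantee.

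## 6 Performance Guarantee of FB-CAP

Let $C_0=3456$. We have not optimized the constants.

**Theorem 3.** *Let $\mu\in\mathcal U$.*

*(a) For $T\ge48K$, ALGO 1 uses at most $T$ pulls and*
$$P(k_T\ne k^*)\le23\sum_{j=0}^{L-1}4^j\exp\Big(-\frac{Tp_jv_j}{C_0}\Big).$$

*(b) For $T\ge36KL$, ALGO 2 uses at most $T$ pulls. If $H\ge H_U$, then*
$$P(k_T\ne k^*)\le(184K^2)^L\exp\Big(-\frac T{3C_0H}\Big).$$

*Proof.* See Appendix A.4. □

By Theorems 1 and 3(b), the best worst-case exponent over the unimodal arrangements of any given means lies between $1/(3C_0H_U)$ and $2/H_U$. The next result is the converse of Theorem 2.

**Theorem 4.**

*(a) If $\kappa(r)\le1/C_0$, then ALGO 1 achieves $r$ with the weights $p_j=C_0\sup_\mu r(\mu)/v_j(\mu)$.*

*(b) If $\rho(\phi)\le1/(36C_0)$, then $\phi(1/H_U)$ is achievable.*

*Proof.* See Appendix A.5. □

Thus, whenever any policy achieves a regular guarantee $r$, FB-CAP achieves $r/(80C_0)$ with a fixed schedule.

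**Corollary 1.** *With the default weights and $T\ge48K$, the error probability of FB-CAP is at most*
$$\min\Big\{46\exp\Big(-\frac{T\Delta^2}{72C_0}\Big),\ 31K^2\exp\Big(-\frac T{2C_0LH_U}\Big)\Big\}.$$

**Corollary 2.** *The following hold with universal constants.*

1. *The supremum of the $c$ for which $c/H_U$ is achievable is $\Theta(1/\log K)$.*
2. *For $H_0>0$ and $\gamma\ge4$, the supremum of the $c$ for which $c\,\mathbf 1\{H_U\le\gamma H_0\}/\max\{H_U,H_0\}$ is achievable is $\Theta(1/\min\{\log K,\log\gamma\})$.*
3. *For some $c>0$ independent of $K$, the guarantee $c/\big(H_U(1+\log^2H_U)\big)$ is achievable.*

Adding a grid search also improves the numerical constant $1/24$ in the exponent of Ghosh et al. (2024).

**Proposition 1.** *For any weights, the guarantee $\frac1{21}\max\{\Delta^2,\min_jp_jv_j/C_0\}$ is achievable.*

These three statements are proved in Appendix A.6.

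**Comparison with FB-BAUB:** The first bound of Corollary 1 has no $\log K$ prefactor, and the second stays useful as $\Delta\to0$ with $H_U$ bounded. By Theorem 3(a), the default weights attain the order $1/\bar H$ whenever $v_j\gtrsim(j+1)^2v_0$ for all $j$.

**Comparison with Sequential Halving and the fixed confidence reduction:** Since $H_U\le H_2$, our exponent is never of smaller order than $1/(H_2\log K)$. For a strict separation, take $\mu_k=-k^{1/4}$. The terms with $i\le(m+1)/2$ give $S_m\ge\frac m2\sqrt m\,(1-2^{-1/4})^2$, so $v_j\ge2^{j/2}/80$. The guaranteed exponents have the following orders.

| Algorithm | In general | For $\mu_k=-k^{1/4}$ |
|---|---|---|
| FB-BAUB | $\Delta^2$ | $K^{-3/2}$ |
| Sequential Halving | $1/(H_2\log K)$ | $K^{-1/2}/\log K$ |
| FB-CAP, default weights | $\min_jp_jv_j$ | $1$ |

The bound of Balagopalan et al. (2026) gives at most order $1/K$ here, because of the additive $K$ in its complexity.

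## 7 Conclusion

The cap profile determines the error exponent of unimodal BAI up to universal constants. It also determines which regular guarantees, and which monotone functions of $H_U$, a single policy can achieve. This settles the question of Ghosh et al. (2024) at the level of exponents. We do not characterize guarantees outside these two families. Our constants are large, our finite budget bounds require more than $T>K$, and we do not claim that their prefactors are optimal.

## A Appendix

### A.1 Proof of Inequalities (1)

The second best arm is a neighbor of $k^*$. Hence $1/v_0\le\bar H\le2/v_0$ and $v_0\ge\Delta^2$. Keeping only the first term of $S_m$ gives $m/S_m\le H_2$.

Among any three arms, two lie on the same monotone side of $k^*$. Therefore $\mu_{(i)}-\mu_{(i+2)}\ge\Delta$. For even $m$ this gives
$$S_m\ge\Delta^2\sum_{d=1}^m\lfloor d/2\rfloor^2=\Delta^2\,\frac{m^3+2m}{12}.$$
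So $v_j\ge(4^j+2)\Delta^2/12\ge\Delta^2/2$ for $j\ge1$. The remaining inequalities follow. □

### A.2 Proof of Theorem 1

We begin with a standard change of measure. Write $\|x\|_w^2=\sum_iw_ix_i^2$.

**Lemma 1.** *Let $Q\in\mathbb R^K$ be arbitrary.*

*(i) For every policy and budget $T$, there are an arm $a_0$ and weights $w_i\ge0$ with $\sum_iw_i\le1$ such that every $\lambda\in\mathcal U$ with $k^*(\lambda)\ne a_0$ satisfies*
$$P_\lambda(k_T\ne k^*(\lambda))\ge\tfrac14\exp(-T\|\lambda-Q\|_w^2).$$

*(ii) If $r$ is achievable, there are such $a_0$ and $w$ for which $r(\lambda)\le\|\lambda-Q\|_w^2$ for every $\lambda\in\mathcal U$ with $k^*(\lambda)\ne a_0$.*

*Proof.* Run the policy on Gaussian arms with means $Q$. Let $a_0$ be its most likely output, and let $Tw_i$ be the expected number of pulls of arm $i$. The event $F=\{k_T\ne k^*(\lambda)\}$ has $P_Q(F)\ge1/2$. The chain rule and data processing for relative entropy give
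$$\frac T2\|\lambda-Q\|_w^2=\mathrm{KL}(P_Q,P_\lambda)\ge\frac12\log\frac1{P_\lambda(F)}-\log2.$$
This is (i). For (ii), pass to a sequence of budgets along which $a_0$ is constant and $w$ converges. □

Next we describe how to rearrange a cap. Given $\mu$ and $m$, let $h_s=\mu_{(s)}-\mu_{(m+1)}$ for $s\in[m+1]$. For $a\in[m+1]$, list the arms of $[m+1]$ by increasing distance from $a$, taking the left arm first in a tie. Let $f^a$ assign the value $h_s$ to the $s$-th arm of this list. Then $f^a$ is strictly unimodal on $[m+1]$, with peak $a$. Set $f^a=0$ on the other arms.

*Proof of Theorem 1.* Choose $m=2^j$ with $S_m/m=1/H_U$, and let $Q_i=\min\{\mu_{(i)},\mu_{(m+1)}\}$. Each $Q+f^a$ is a permutation of $\mu$ that lies in $\mathcal U$ and has best arm $a$.

Arm $i\in[m+1]$ has position at least $|i-a|+1$ in the list, so $0\le f_i^a\le h_{|i-a|+1}$. Hence $\sum_a(f_i^a)^2\le2S_m$ for every $i$. With $w$ and $a_0$ from Lemma 1(i), this gives $\sum_a\|f^a\|_w^2\le2S_m$.

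At least $m$ values of $a$ differ from $a_0$. One of them has $\|f^a\|_w^2\le2S_m/m=2/H_U$, and Lemma 1(i) applies to $\lambda=Q+f^a$. □

### A.3 Proof of Theorem 2

Let $W_j=[2^j+1]$ for $j<L$, and $W_L=[K]$. For weights $w$ as in Lemma 1, define
$$\omega_j=2^{-j}\sum_{i\in W_j}i\,w_i.$$
The coefficient of $w_i$ in $\sum_j\omega_j$ is at most $2i/\max\{i-1,1\}\le4$. Therefore
$$\sum_{j=0}^{L-1}\omega_j\le4.\tag{2}$$
The next lemma places a cap of any shape at a cost proportional to $\omega_j$.

**Lemma 2.** *Let $\mu\in\mathcal U$ and $m=2^j<K$. For all such $w$ and every arm $a_0$, some $a\in W_j\setminus\{a_0\}$ satisfies*
$$\sum_{i\in W_j}w_i(f_i^a-f_1^a)^2\le20\,\omega_j\,v_j(\mu).$$

*Proof.* Consider only $a\le b:=\lceil m/2\rceil+1$. For $s\le m+1$ we have $a+\lceil s/2\rceil-1\le m+1$. So the first $s$ arms of the list for $a$ form the interval $A_s^a$ of $s$ arms with left end $\max\{1,a-\lfloor s/2\rfloor\}$. Moreover,
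$$(f_i^a)^2=\sum_{s=1}^m(h_s^2-h_{s+1}^2)\,\mathbf 1\{i\in A_s^a\}.$$
Since $(x-y)^2\le|x^2-y^2|$ for $x,y\ge0$,
$$(f_i^a-f_1^a)^2\le\sum_{s=1}^m(h_s^2-h_{s+1}^2)\,\big|\mathbf 1\{i\in A_s^a\}-\mathbf 1\{1\in A_s^a\}\big|.$$
Fix $i$ and $s$. We bound the sum of the values $a$ for which the two indicators differ.

- **Case 1:** $i\in A_s^a$ and $1\notin A_s^a$. Then $\max\{2,i-s+1\}\le a-\lfloor s/2\rfloor\le i$. There are at most $\min\{i,s\}$ such values, each at most $i+s/2$. Their sum is at most $3is/2$.
- **Case 2:** $1\in A_s^a$ and $i\notin A_s^a$. Then $s<i$ and $a\le1+\lfloor s/2\rfloor\le s$. The sum of these values is at most $is$.

Summation by parts gives $\sum_{s\le m}s(h_s^2-h_{s+1}^2)=S_m$, because $h_{m+1}=0$. It follows that
$$\sum_{a=1}^ba\sum_{i\in W_j}w_i(f_i^a-f_1^a)^2\le\frac52S_m\sum_{i\in W_j}i\,w_i=\frac52m^2v_j\omega_j.$$
The values $a\in[b]\setminus\{a_0\}$ sum to at least $b(b-1)/2\ge m^2/8$. Hence one of them satisfies the claim. □

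*Proof of part (a).* Fix $\varepsilon>0$ and arbitrary $\mu^0,\dots,\mu^{L-1}\in\mathcal U$. Rescaling $\mu^j$ does not change $r(\mu^j)/v_j(\mu^j)$.

**Step 1: The reference vector.** Set $Q=0$ on $W_0$. For $j=0,\dots,L-1$ in turn:

- Rescale $\mu^j$ so that $\max_{i\in W_j}Q_i^2\le\varepsilon^2v_j(\mu^j)$.
- Let $D_j=\max_{l\le j}(\mu^l_{(1)}-\mu^l_{(K)})$.
- Set $Q_i=Q_{i-1}-2D_j$ for $i\in W_{j+1}\setminus W_j$.

**Step 2: The alternatives.** Take $w$ and $a_0$ from Lemma 1(ii). For each $j$, build $f^a$ from $\mu^j$ with $m=2^j$, and choose $a$ by Lemma 2. Let $\lambda^j$ equal $f^a-f_1^a$ on $W_j$ and $Q$ elsewhere.

The entries of $\lambda^j$ on $W_j$ are at least $-D_j$. The later entries start at or below $-2D_j$ and decrease in steps of at least $2D_j$. Thus $\lambda^j\in\mathcal U$, and its best arm is $a\ne a_0$.

The first $2^j$ spacings of $\lambda^j$ equal those of $\mu^j$. The others are at least $D_j$, which bounds every spacing of $\mu^j$. By regularity, $r(\mu^j)\le r(\lambda^j)$.

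**Step 3: Summing over scales.** Lemmas 1 and 2 and the triangle inequality give
$$r(\mu^j)\le\|\lambda^j-Q\|_w^2\le\big(\sqrt{20\omega_j}+\varepsilon\big)^2v_j(\mu^j).$$
By (2) and Minkowski's inequality,
$$\sum_j\frac{r(\mu^j)}{v_j(\mu^j)}\le\big(\sqrt{80}+\varepsilon\sqrt L\big)^2.$$
Let $\varepsilon\to0$, and take the supremum over each $\mu^j$. □

*Proof of part (b).* Let $u_0<\dots<u_{L-1}$ be integer powers of $4$.

**Step 1: The reference vector.** Let $G_0=W_0$ and $G_l=W_l\setminus W_{l-1}$ for $1\le l<L$. Set $Q=-\sqrt{2u_l}$ on $G_l$, and $Q=-\sqrt{2u_{L-1}}$ outside $W_{L-1}$. Take $w$ and $a_0$ from Lemma 1(ii).

**Step 2: The alternatives.** Fix $j$ and let $m=2^j$. The elements of $W_j\setminus\{a_0\}$ sum to at least $m^2/2$, while $\sum_{a\in W_j}aw_a=m\omega_j$. So some $a\in W_j\setminus\{a_0\}$ has $w_a\le2\omega_j/m$. Let $\lambda$ equal $\sqrt{mu_j}$ at $a$, zero on the rest of $W_j$, and $Q$ elsewhere.

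For $l\le j$ we have $v_l(\lambda)=2^{j-l}u_j$. For $l>j$ we have $\lambda_{(2^l+1)}=-\sqrt{2u_l}$, and the $2^{l-1}+1$ entries on $W_{l-1}$ are at least $-\frac12\sqrt{2u_l}$. This gives $v_l(\lambda)\ge u_l/4\ge u_j$. Hence $1/H_U(\lambda)=u_j$.

The vector $\lambda$ may have ties. Subtract $\eta|i-a-1/3|$ from each entry $i$, and rescale to restore $1/H_U=u_j$. For small $\eta>0$ the result lies in $\mathcal U$ and has best arm $a$, and it tends to $\lambda$ as $\eta\to0$. Therefore $\phi(u_j)\le\|\lambda-Q\|_w^2$.

**Step 3: Summing over scales.** Write $w(G)=\sum_{i\in G}w_i$. Then
$$\phi(u_j)\le2w_amu_j+4\sum_{l\le j}w(G_l)u_l\le u_j\Big(4\omega_j+4\sum_{l\le j}4^{l-j}w(G_l)\Big).$$
By (2), $\sum_j\phi(u_j)/u_j\le16+16/3<22$. □

### A.4 Proof of Theorem 3

**Lemma 3.** *Let $\mu\in\mathcal U$ and $m=2^j<K$.*

*(i) If $|k-k^*|\ge2m-1$, then $Y_{j,k}(\mu)=0$.*

*(ii) $Y_{j,k^*}(\mu)^2\ge S_m/3$.*

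*(iii) If $k$ has a reference block and $\hat\mu$ uses $n$ samples per arm, then for $z>0$,*
$$P\big(|Y_{j,k}(\hat\mu)-Y_{j,k}(\mu)|\ge z\big)\le2^{j+3/2}e^{-nz^2/12}.$$

*Proof.* (i) By symmetry, suppose $k^*\ge k+2m-1$. Then $B_{j+1}$ is a reference block, and $\mu$ increases up to its right end. Its average therefore exceeds that of every inner block.

(ii) We may assume that a reference block exists. An arm at distance at least $m$ from $k^*$ is worse than at least $m$ other arms. So $t:=t(\mu)\le\mu_{(m+1)}$, and the $m$ best arms all lie in inner blocks. Hence
$$S_m\le\sum_{i:|i-k^*|<m}(\mu_i-t)_+^2.$$
Let $g_l=|B|(\mu_B-t)_+^2$ for the inner block $B$ of index $l$. Consider an inner block of index $l\ne0$ and the adjacent block on the side of $k^*$. Every mean in the first is at most the average of the second, and the first has at most twice as many arms. The blocks $B_0,B_1,B_{-1}$ are singletons. The sum above is therefore at most
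$$3g_0+2\sum_{l\ne0}g_l\le3Y_{j,k^*}(\mu)^2.$$

(iii) Let $\xi=\hat\mu-\mu$. The inner blocks contain fewer than $2m$ arms in total, and each reference block $R$ contains $m$. By the triangle and Cauchy–Schwarz inequalities,
$$|Y_{j,k}(\hat\mu)-Y_{j,k}(\mu)|\le\Big(\sum_{B\text{ inner}}|B|\xi_B^2\Big)^{1/2}+\sqrt{2m}\max_R|\xi_R|\le\sqrt{3Z/n},$$
where $Z=\sum_Bn|B|\xi_B^2$ runs over the inner and reference blocks.

The blocks are disjoint, so $Z$ is a sum of at most $2j+3$ squares of independent, centered, 1-sub-Gaussian variables. For such a variable $X$ and an independent standard Gaussian $G$,
$$\mathbb Ee^{X^2/4}=\mathbb Ee^{XG/\sqrt2}\le\mathbb Ee^{G^2/4}=\sqrt2.$$
Markov's inequality for $e^{Z/4}$ completes the proof. □

**Lemma 4.** *Let $m=2^j<K$, $0<u\le v_j$ and $z=\sqrt{mu/12}$. Conditionally on the past, Probe$(c,j,n)$ has both of the following properties with probability at least $1-23m^2e^{-nmu/144}$:*

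*(P1) If $|c-k^*|\le4m-2$, then $\hat Y>z$.*

*(P2) If $\hat Y>z$, then $|\hat k-k^*|\le2m-2$.*

*Proof.* There are fewer than $8m$ candidates, and $8\cdot2^{3/2}<23$. By Lemma 3(iii), with the stated probability every finite statistic deviates by less than $z$. On this event, (P1) follows from Lemma 3(ii), which gives $Y_{j,k^*}(\mu)\ge2z$. Property (P2) follows from Lemma 3(i). □

Call a probe *good* if (P1) and (P2) hold.

*Proof of part (a).* The number of pulls is at most $\sum_j12\cdot2^jn_j\le24K+T/2\le T$. Apply Lemma 4 in phase $j$ with $u=v_j$. Since $n_j2^j\ge p_jT/24$, this probe fails to be good with probability at most $23\cdot4^je^{-Tp_jv_j/C_0}$.

Suppose all probes are good. Initially $|c-k^*|\le K-1\le4\cdot2^{L-1}-2$. If $|c-k^*|\le4\cdot2^j-2$ before phase $j$, then (P1) and (P2) give $|c-k^*|\le2\cdot2^j-2$ after it. After phase $0$ we have $c=k^*$. □

*Proof of part (b).* Each round uses at most $T/(3L)$ pulls. Since $T\ge36KL$, each probe has $n2^j\ge T/(72L)$. By Lemma 4 with $u=1/H$, its conditional probability of not being good is at most
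$$\delta=23K^2e^{-T/(3C_0LH)}.$$

Call an entry of depth $d$ *correct* if it is within distance $2\cdot2^{\max\{L-d,0\}}-2$ of $k^*$. The root is correct. An entry of depth at least $L$ is correct exactly when it equals $k^*$. Let $\Phi$ be the number of correct entries minus the number of incorrect entries, not counting the root.

If a good round pushes an entry, that entry is correct by (P2). If it does not push, then the top entry is incorrect by (P1), and it is popped. So a good round increases $\Phi$ by one. Any other round decreases $\Phi$ by at most one.

If at most $L$ of the $3L$ rounds are not good, then $\Phi\ge L$ at the end. Depths $1,\dots,L-1$ contribute at most $L-1$ to $\Phi$. Hence $k^*$ has a strict majority among the deeper entries, and the output is correct.

By successive conditioning, any $L$ specified rounds all fail to be good with probability at most $\delta^L$. The error probability is thus at most $\binom{3L}L\delta^L\le(8\delta)^L$. □

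### A.5 Proof of Theorem 4

For part (a), the stated weights sum to at most one. Theorem 3(a) then gives an exponent of at least $\min_jp_jv_j(\mu)/C_0\ge r(\mu)$.

For part (b), let $q_s=9C_04^{-s}\phi(4^{s+1})$ for $s\in\mathbb Z$. Any $L$ of these numbers sum to at most $36C_0\rho(\phi)\le1$. So the set $A=\{s:q_s>1/L\}$ has fewer than $L$ elements, and $\sum_{s\in A}q_s\le1$.

**Step 1: The policy.** We make at most $L$ runs, indexed by $e$, with shares $\alpha_e$:

- one run of ALGO 1 with $p_j=1/L$, with share $1$;
- for each $s\in A$, one run of ALGO 2 with $H=4^{-s}$, with share $q_s$.

Run $e$ receives $\lfloor\alpha_eT/3\rfloor$ pulls and returns an arm $k_e$. We then draw $n_e=\lfloor\alpha_eT/18\rfloor$ fresh samples from $k_e$ and from each of its neighbors, and compute the score $\sqrt{n_e}\,Y_{0,k_e}(\hat\mu)$. The output is the arm with the highest score. Since $\sum_e\alpha_e\le2$, at most $T$ pulls are used. All runs are well defined for large $T$.

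**Step 2: The final selection.** Fix $e$ and condition on the results of the runs. Suppose $k_e=k^*$, and let $z=\sqrt{n_ev_0/12}$. By Lemma 3, the noiseless score of run $e$ is at least $2z$, and the noiseless score of every wrong candidate is zero. An error therefore requires some score to deviate by at least $z$. By Lemma 3(iii),
$$P(k_T\ne k^*)\le P(k_e\ne k^*)+3L\exp(-n_ev_0/144).\tag{3}$$
The last term has exponent $\alpha_ev_0/2592\ge\alpha_e/(2592H_U)$.

**Step 3: Conclusion.** Choose $s$ with $4^s\le1/H_U<4^{s+1}$. If $s\in A$, apply (3) to the run with $H=4^{-s}$, whose exponent is at least $q_s4^s/(9C_0)$. Otherwise $q_s\le1/L$, and we apply (3) to the run of ALGO 1, whose exponent is at least $4^s/(3C_0L)$. In both cases the policy has exponent at least
$$\frac{q_s4^s}{9C_0}=\phi(4^{s+1})\ge\phi(1/H_U).\qquad\square$$

### A.6 Proofs of the Corollaries and Proposition 1

*Proof of Corollary 1.* The second bound follows from Theorem 3(a), because $p_jv_j\ge1/(2LH_U)$ and $23\sum_{j<L}4^j\le31K^2$.

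For the first bound, (1) and the inequality $3\cdot4^j\ge(j+1)^2(j+2)$ give $p_jv_j\ge(j+1)\Delta^2/72$. With $y=e^{-T\Delta^2/(72C_0)}$, the error is at most $23y\sum_j(4y)^j$. This is at most $46y$ if $y\le1/8$. Otherwise $46y>1$ and the bound is trivial. □

*Proof of Corollary 2.* Apply Theorems 2(b) and 4(b) to the following nondecreasing functions.

1. For $\phi(x)=cx$, we have $\rho(\phi)=cL$.
2. Let $\phi(x)=c\min\{x,1/H_0\}\mathbf 1\{x\ge1/(\gamma H_0)\}$. Then $\Theta(\log\gamma)$ of the ratios $\phi(4^s)/4^s$ equal $c$, and the others sum to at most $4c/3$. So $\rho(\phi)=\Theta(c\min\{L,\log\gamma\})$.
3. For $\phi(x)=cx/(1+\log^2x)$, we have $\rho(\phi)\le c\sum_{s\in\mathbb Z}(1+s^2\log^24)^{-1}=O(c)$. □

*Proof of Proposition 1.* Start from $c=1$. For $g=2^{L-1},\dots,4,2$, sample each arm of $\{c-g,c,c+g\}\cap[K]$ exactly $\lfloor4T/(21g^2)\rfloor$ times, and move $c$ to the empirical best. This grid search uses at most $4T/21$ pulls.

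Next run FB-CAP with budget $\lfloor T/21\rfloor$, obtaining $c'$. Finally, sample each arm of $\{c-1,c,c+1,c'\}\cap[K]$ exactly $\lfloor4T/21\rfloor$ times, and output the empirical best. The total is at most $T$ pulls.

Two arms with gap $d$, each sampled $n$ times, are misordered with probability at most $e^{-nd^2/4}$. Suppose $|c-k^*|<2g$ before a grid step, as holds initially. If a sampled arm $k$ has $|k-k^*|\ge g$, consider the arm at distance $g$ from $k$ in the direction of $k^*$. It lies between $k$ and $k^*$, so it is a grid point at distance less than $2g$ from $c$ and is also sampled. Its mean exceeds $\mu_k$ by at least $g\Delta$.

Hence each step ends with $|c-k^*|<g$, except on an event of exponent at least $\Delta^2/21$. If no step fails, the grid search ends with $|c-k^*|\le1$.

The final set thus contains $k^*$ unless both searches fail. When it does, the last comparison errs with exponent at least $v_0/21$. Since $v_0\ge\max\{\Delta^2,\min_jp_jv_j/C_0\}$, the claim follows from Theorem 3(a). □
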